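\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sE}{\mathsf E}
\newcommand{\bx}{\bm x}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\mar}{\mathrm{mar}}
\newcommand{\Dev}{\mathrm{Dev}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Unregularized M-estimators at the phase transition:\\ limit laws from the first sample size at which they exist}
\author{Claude}
\date{Autonomous unpublished manuscript}

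\begin{document}
\maketitle

\begin{abstract}
In logistic, binomial and Poisson regression with $p$ Gaussian covariates, the maximum likelihood estimator starts to exist at a random sample size $N\approx\delta_\infty p$. Proportional asymptotics describe it through a nonlinear system when $n/p\to\delta>\delta_\infty$, but that system has no solution at $\delta_\infty$. We determine the behavior of the estimator over the whole remaining range $N\le n\le N+o(p)$, down to a single observation. At sample size $N+k$ its norm behaves as an explicit constant times $p\log\log p/(S_k\log p)$, where $(S_k)_{k\in\mathbb Z}$ is a stationary renewal process whose step is the integrand in the formula for $1/\delta_\infty$. The negative points of the same process give the margins at the last separable sample sizes. We also find the rate at which the solution of the system diverges, prove that the system predicts the norm precisely when $n-\delta_\infty p\gg\sqrt p$, and obtain the law that replaces the rescaled chi-square limit of the likelihood ratio at the transition. The proof applies Gordon's inequality conditionally on an exact separating direction, which improves its resolution from $\sqrt p$ observations to $o(1)$.
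\end{abstract}

\section{Introduction}
Suppose that i.i.d.\ observations $(\bx_i,y_i)_{i\ge1}$ arrive one at a time. The covariates are $\bx_i\sim N(0,I_p)$, and $y_i$ depends on $\bx_i$ only through $\bx_i^\top w$ for a unit vector $w$. The law $(U,Y)$ of $(\bx_i^\top w,y_i)$ is fixed as $p\to\infty$. For convex losses $\ell_y$, put
$$L_n(b)=\sum_{i=1}^n\ell_{y_i}(\bx_i^\top b),$$
and let $N$ be the first $n$ for which $L_n$ has a unique minimizer $\hat b_n$. For $n\ge N$ write $\hat a_n=w^\top\hat b_n$ and $\hat\sigma_n=\|\hat b_n-\hat a_nw\|$.

The ratio $N/p$ converges to a threshold $\delta_\infty$. This goes back to Cover \cite{cover} for pure noise labels. It was proved by Cand\`es and Sur \cite{CS} for the logistic model, and by Koriyama and Bellec \cite{KB} for general losses and single index models. For $n/p\to\delta>\delta_\infty$, the limit $(a,\sigma)$ of $(\hat a_n,\hat\sigma_n)$ is predicted by the system
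\begin{equation}\label{system}
\frac{\sigma^2}{\delta\gamma^2}=\E[\ell_Y'(V)^2],\qquad 0=\E[U\ell_Y'(V)],\qquad \sigma(1-\delta^{-1})=\E[GV].
\end{equation}
Here $\sigma,\gamma>0$, $V=\operatorname{prox}[\gamma\ell_Y](aU+\sigma G)$, and $G\sim N(0,1)$ is independent of $(U,Y)$. In the logistic model this prediction is a theorem, and the likelihood ratio statistic converges to $\sigma^2/\gamma$ times a chi-square \cite{SC,SCC}. By \cite{KB}, the system has a unique solution when $\delta>\delta_\infty$ and none when $\delta\le\delta_\infty$.

These results leave out the transition itself. At $n=\delta_\infty p$ the estimator exists about half of the time, and no solution of \eqref{system} is available to describe it. The non-asymptotic bounds of \cite{CLM,LR} locate the threshold up to constant factors. Beck, Levi and Bar-Sinai \cite{BLB} show, in a model equivalent to pure noise labels, that the norm diverges as the threshold is approached. The associated double descent peak is studied by methods of statistical physics in \cite{dd}. On the separable side, the limit of the margin is known for fixed $\delta<\delta_\infty$ \cite{gardner,MRSY}. We are not aware of a previous determination of the rate of divergence for the logistic or Poisson loss, even for the solution of \eqref{system}, or of a limit law for $\hat b_N$.

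This paper has three aims:
\begin{itemize}
\item To find the singularity of the solution of \eqref{system} as $\delta\downarrow\delta_\infty$.
\item To find the limit laws of the estimator, the margin and the likelihood ratio at sample sizes $N+O(1)$.
\item To connect these two scales, and so identify where \eqref{system} stops being valid.
\end{itemize}
For instance, for logistic regression with labels independent of the covariates we obtain
$$\frac{p\log\log p}{\sqrt{2\pi}\,\|\hat b_N\|\log p}\ \Rightarrow\ S_0,\qquad\text{where $S_0$ has density $2\Phi(-\sqrt x)$ on $(0,\infty)$}$$
and $\Phi$ is the standard normal distribution function.

\section{Main Results}
We treat the three examples of \cite{KB}.

\begin{example}[Logistic and binomial regression]
For an integer $q\ge1$ and $y\in\{0,\dots,q\}$, let $\ell_y(v)=q\log(1+e^v)-yv$. Logistic regression is the case $q=1$.
\end{example}
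\begin{example}[Poisson regression]
For $y\in\{0,1,2,\dots\}$, let $\ell_y(v)=e^v-yv$.
\end{example}

We make two normalizations. First, we subtract a constant so that $\inf\ell_y=0$. Then $\Dev_n=2\inf L_n$ is the deviance. Second, when $y_i=0$ we replace $\bx_i$ by $-\bx_i$ and $\ell_0(v)$ by $\ell_0(-v)$, and from now on $U$ carries this sign. Neither step changes $\hat b_n$ or \eqref{system}. Every loss is now either decreasing, in which case we call the label \emph{one-sided}, or \emph{coercive}. For a number $v$ attached to a label, set
$$v^\ominus=\begin{cases}\max(-v,0)&\text{if the label is one-sided,}\\-v&\text{if it is coercive,}\end{cases}\qquad v^\oplus=v+v^\ominus .$$
A \emph{separator} is a vector $b\ne0$ with $(\bx_i^\top b)^\ominus=0$ for all $i\le n$. One exists if and only if $n<N$ \cite[Lemma A.2]{KB}.

\begin{assumption}\label{as1}
$Y$ has moments of all orders and is one-sided with positive probability. Moreover $\E|U^\ominus|>0$ and $\E|(-U)^\ominus|>0$.
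\end{assumption}
The last two inequalities are the non-triviality condition of \cite{KB}. Their threshold is
$$1/\delta_\infty=\min_t\E[((G+tU)^\ominus)^2].$$
The function being minimized is coercive and strictly convex. Let $t_*$ be its minimizer, and define
$$\Lambda=(G+t_*U)^\ominus,\qquad \mu=\E[\Lambda;\ Y\text{ one-sided}],\qquad R(\eps)=\frac\mu2\,\frac{\log\log(1/\eps)}{\eps\log(1/\eps)} .$$
Stationarity at $t_*$ and Gaussian integration by parts give
\begin{equation}\label{stein}
\E[U\Lambda]=0,\qquad \E[\Lambda^2]=\PP(\Lambda\ne0)=1/\delta_\infty .
\end{equation}
Let $J_y$ be the closure of the range of $-\ell_y'$. For the binomial loss it is $[0,q]$ if $y$ is one-sided and $[y-q,y]$ otherwise. For the Poisson loss it is $[0,\infty)$ if $y=0$ and $(-\infty,y]$ otherwise. Put
$$T(\tau)=\E[\dist(\Lambda,\tau J_Y)^2].$$

\begin{assumption}\label{as2}
$T$ is positive, and $-T'(\tau)/T(\tau)\sim\nu\tau$ as $\tau\to\infty$ for some $\nu>0$.
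\end{assumption}

\begin{lemma}\label{lm:glm}
Both assumptions hold when the responses follow the logistic, binomial or Poisson model matching the loss, with any affine function of the index as linear predictor.
\end{lemma}

The assumptions are in force throughout. We begin with the system.

\begin{theorem}[Singularity of the system]\label{th:system}
Let $\delta\downarrow\delta_\infty$ and $\eps=1/\delta_\infty-1/\delta$. The solution of \eqref{system} satisfies
$$\sigma(\delta)\sim R(\eps),\qquad a(\delta)/\sigma(\delta)\to t_*,\qquad \gamma(\delta)/\sigma(\delta)\sim\sqrt{2\nu^{-1}\log(1/\eps)} .$$
\end{theorem}

Let $(S_k)_{k\in\mathbb Z}$ be the stationary renewal process with step $\Lambda^2$, indexed so that $S_{-1}<0<S_0$. Thus $S_0-S_{-1}$ has the size-biased law of $\Lambda^2$, the origin is uniform in $[S_{-1},S_0]$, and all other steps are independent copies of $\Lambda^2$. In particular $S_0$ has density $\delta_\infty\PP(\Lambda^2>x)$. For $n<N$, let $\mar_n$ be the maximum over unit separators $b$ of $\min\{\bx_i^\top b: i\le n,\ y_i\text{ one-sided}\}$. For binary labels this is the usual margin.

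\begin{theorem}[Limit law at the transition]\label{th:main}
As $p\to\infty$, jointly over any finite set of integers $k$,
\begin{align*}
\frac{\mu N\log\log p}{2\,\hat\sigma_{N+k}\log p}&\Rightarrow S_k&&(k\ge0),\\
-2\mu\sqrt{1+t_*^2}\;N\,\mar_{N+k}&\Rightarrow S_k&&(k<0).
\end{align*}
\end{theorem}

The threshold depends only on the mean of $\Lambda^2$, whereas the estimator at the threshold depends on its whole law. Comparing the two theorems, $\hat\sigma_{N+k}$ behaves as the solution of \eqref{system} at the random value $1/\delta=1/\delta_\infty-S_k/N$. The next result covers all intermediate scales. Let
$$s_*^2=\delta_\infty^{-1}(1-\delta_\infty^{-1})+t_*^2\,\E[U^2\Lambda^2].$$

\begin{theorem}[Range of validity of the system]\label{th:window}
If $k_p\to\infty$ and $k_p\le\bar k_p=o(p)$, then in probability
$$\max_{0\le k\le\bar k_p}\Big|\frac{\hat a_{N+k}}{\hat\sigma_{N+k}}-t_*\Big|\to0,\qquad \max_{k_p\le k\le\bar k_p}\Big|\frac{\hat\sigma_{N+k}}{R(k/(\delta_\infty^2p))}-1\Big|\to0 .$$
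Let $n=n(p)$ be deterministic with $\eps_n=1/\delta_\infty-p/n\to0$.
\begin{itemize}
\item If $\sqrt n\,\eps_n\to+\infty$, then $\PP(n\ge N)\to1$ and $\hat\sigma_n/\sigma(n/p)\to1$ in probability.
\item If $\sqrt n\,\eps_n\to x\in\R$, then $\PP(n\ge N)\to\Phi(x/s_*)$. Given $n\ge N$, the variable $\mu\sqrt n\log\log n/(\hat\sigma_n\log n)$ converges in law to $N(x,s_*^2)$ conditioned to be positive.
\end{itemize}
\end{theorem}

Finally, fix $j\ge1$ deterministic orthonormal vectors in $w^\perp$. Let $\Dev_n^0$ be the deviance when $b$ is constrained to be orthogonal to them. The difference $\Dev^0_n-\Dev_n$ is the likelihood ratio statistic for this true null hypothesis.

\begin{theorem}[Likelihood ratio at the transition]\label{th:lrt}
For fixed $k\ge0$,
$$\frac{\Dev_{N+k}}N=(1+o_P(1))\,\mu\sqrt{\frac\nu2}\,\frac{\log\log p}{\sqrt{\log p}},\qquad \Big(\frac{\Dev^0_{N+k}}{\Dev_{N+k}}\Big)^{2\log p}\Rightarrow1+\frac{\chi^2_j}{S_k},$$
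where $\chi_j^2$ is independent of $S_k$.
\end{theorem}

The rescaled chi-square limit is therefore replaced by $\log(1+\chi_j^2/S_k)$. The variable $S_k$ plays the role that the residual sum of squares has in the $F$-test. For binary labels $\Dev_{N-1}=0$ with high probability, so one observation raises the deviance from zero to nearly order $p$. Since the rates involve iterated logarithms, we make no claim about the numerical accuracy of these formulas at moderate $p$.

\section{Gaussian Comparison Around an Exact Separator}
A direct use of Gordon's inequality involves $\sum_{i\le n}\Lambda_i^2-p$, which fluctuates by $\sqrt p$, while Theorem~\ref{th:main} needs an error $o(1)$. We remove these fluctuations by conditioning on a separator, together with its multipliers, at a time $n_0$ shortly before $N$. We call this separator the anchor. Applying a Gaussian comparison after conditioning is an idea used by Celentano \cite{cel}, who conditions on iterates of approximate message passing. Here we condition on an exact solution. This produces a determinant weight, as in Kac--Rice computations \cite{AMS}, but the weight turns out to cost only a polynomial factor.

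Write $\bx_i=u_iw+z_i$ and $m=p-1$. Then $z_i$ is standard Gaussian in $w^\perp\cong\R^m$ and independent of $(u_i,y_i)$. Let $X$ be the matrix with rows $\bx_i$, $i\le n$. Set
$$D_*=p^{1/100},\qquad\mathcal W=\{n_0\in\mathbb N:|n_0-\delta_\infty p|\le p^{0.54}\}.$$
Fix $n_0\in\mathcal W$ and $n=n_0+k$, where $k\ge0$ is at most a given sequence $o(p)$. Rows $i\le n_0$ are \emph{old} and the others are \emph{new}. For Theorem~\ref{th:lrt} we also allow $X$ to contain $j$ \emph{auxiliary} new rows. These have $u_i=0$ and independent Gaussian $z_i$, and count as coercive.

Define the polyhedral cone
$$K=\{\lambda\in\R^{n_0}:\ \ip u\lambda=0,\ \lambda_i\ge0\text{ on one-sided rows}\}.$$
Its dual is $K^*=\{f:(f+tu)^\ominus=0\text{ for some }t\}$. Given numbers $G_i$, let $t$ minimize $\sum_{i\le n_0}((G_i+tu_i)^\ominus)^2$, and put
$$\zeta_i=G_i+tu_i,\qquad\lambda_i=\zeta_i^\ominus1\{i\le n_0\},\qquad F=\{i\le n_0:\ y_i\text{ coercive or }\zeta_i<0\}.$$
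On old rows, $\lambda$ is the projection of $-G$ onto $K$. Let $d$ be the dimension of the smallest face of $K$ containing it, so that $d=|F|-1$ when $\lambda\neq0$. Write $\bar\lambda=\lambda/\|\lambda\|$. The \emph{reference law} is the one in which the $G_i$ are i.i.d.\ $N(0,1)$ and independent of $(u_i,y_i)_i$.

\begin{lemma}[Anchor]\label{lm:anchor}
From the old rows and independent randomization one can construct an event $\mathcal A(n_0)$ and, on it, a unit vector $\beta_0\perp w$, a vector $\xi\perp w,\beta_0$, and numbers $G_1,\dots,G_{n_0}$ with the following properties. Put $G_i=z_i^\top\beta_0$ on new rows, $b_0=tw+\beta_0$, $D_0=\|\xi\|^2$ and $\mathcal G=\sigma(\beta_0,\xi,(u_i,y_i,G_i)_i)$.
\begin{enumerate}
\item[(a)] If the old rows have a separator outside $\R w$, then $\PP(\mathcal A(n_0)\mid\text{data})\ge1/2$.
\item[(b)] The law of $(u_i,y_i,G_i)_i$ restricted to $\mathcal A(n_0)$ is the reference law restricted to $\{d<m\}$.
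\item[(c)] Suppose $d\ge2$. Given $(u_i,y_i,G_i)_i$, we have $D_0\sim\chi^2_{m+1-d}$. Moreover
$$Xb_0=\zeta+\lambda,\qquad X\theta=\ip\xi\theta\bar\lambda+\widetilde Z\theta\quad\text{for }\theta\perp w,\beta_0 .$$
Given $\mathcal G$, the operator $\widetilde Z:\{w,\beta_0\}^\perp\to\lambda^\perp$ has a density of $L^2$ norm at most $m$ with respect to the standard Gaussian law.
\end{enumerate}
\end{lemma}

A statement holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(p^{-A})$ for every $A$. For statements about an anchor, failure is counted only on $\mathcal A(n_0)$. Polynomially many such statements hold simultaneously. Define
$$\Sigma=\sum_{i\text{ new}}(\zeta_i^\ominus)^2,\quad D=\Sigma-D_0,\quad\mathcal E=\Sigma+D_0,\quad r=(\mathcal E/p)^{1/3},\quad\err=\mathcal E\,r^{1/4}.$$
Fix a constant $C_0$. A vector $\omega$ indexed by the rows is \emph{admissible} if
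$$\|\omega_F\|^2\le C_0\mathcal E,\qquad|\ip{u_F}{\omega_F}|\le pr^2,\qquad\|\omega_{\rm new}\|^2\le r^2\mathcal E,$$
and each old one-sided row has either $|\omega_i|\le r^2$ or $\min(\lambda_i,\lambda_i+\omega_i)\ge1$. Below, $b\in\R^p$ is always decomposed as $b=\sigma b_0+\alpha w+\theta$ with $\theta\perp w,\beta_0$.

\begin{proposition}[Primal and dual certificates]\label{pr:cert}
Let $\omega$ be $\mathcal G$-measurable and $W=\|\omega_F\|^2$. W.o.p., if $\max(k,D_0)\ge D_*$ and $\omega$ is admissible, the following hold.
\begin{enumerate}
\item[(a)] For each $D'\in\{D,\mathcal E\}$ there are $\theta\perp w,\beta_0$ with $\|\theta\|\lesssim r$, and $\rho\in\R$, such that
$$\big(X(b_0+\theta)-\omega+\rho\lambda\big)^\ominus=0,\qquad\big|\rho\|\lambda\|^2-\ip\lambda\omega-\tfrac12(D'+W)\big|\le\err .$$
\item[(b)] For every $b$ there is a vector $\psi$, nonnegative on one-sided rows, such that
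\begin{equation}\label{dual}
-\ip\psi{Xb}\ge\tfrac12\sigma(D-W)-|\sigma|\,\err+c\,\mathcal E r^{-3/4}\|\theta\| .
\end{equation}
With $\psi^0=(\zeta-\omega)^\ominus$, it also satisfies
\begin{equation}\label{close}
\|\psi-\lambda\|^2\le Cpr^2,\qquad|\psi_i-\psi_i^0|\le r^{1/2}(1+|\psi_i^0|)\ \text{ for all }i.
\end{equation}
\end{enumerate}
\end{proposition}

When $\mathcal E\asymp D_*$ we have $\err\to0$. Taking $\omega=0$, we will see that the estimator appears when the random walk $D$ crosses zero. This is the origin of the renewal process.

Here is an informal account of the rate $R$. At the minimizer, the vector with entries $-\ell_{y_i}'(\bx_i^\top\hat b_n)$ has the form $\psi/\tau$ with $\psi$ near $\lambda$, and its $i$th entry must lie in $J_{y_i}$. Moving the largest entries of $\lambda$ into $\tau J_{y_i}$ costs $W\approx nT(\tau)$, and the proposition allows a budget $D$. Hence $T(\tau)\approx D/n$, and the minimal loss is about $n\mu\log\tau/\tau$. Its derivative in $D$ is $\sigma/(2\tau)$, which gives $\sigma\approx R(D/n)$.

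When $D\asymp1$, only about $\log p$ rows contribute to $W$, too few for overwhelming probability. We therefore have to choose the anchor.

\begin{lemma}[Choice of anchor]\label{lm:choice}
There is a sequence $\eta_p\to0$, with $\eta_p\ge1/\log p$, such that with probability tending to one some $n_0\in\mathcal W$ satisfies $\mathcal A(n_0)$, $D_*\le D_0\le2D_*$, and
\begin{equation}\label{regular}
\Big|\frac{\sum_{i\le n_0}\dist(\lambda_i,\tau J_{y_i})^2}{n_0T(\tau)}-1\Big|\le\eta_p\quad\text{for all $\tau\ge1$ with }pT(\tau)\ge\eta_p .
\end{equation}
\end{lemma}

Appendix~\ref{A} turns certificates into asymptotics and proves Theorem~\ref{th:system}. Appendices~\ref{B}--\ref{D} prove the three statements of this section, and Appendix~\ref{E} concludes.

\appendix
\section{From certificates to the norm: Theorem~\ref{th:system}}\label{A}
Let $v_y(x)$ solve $-\ell_y'(v)=x$, and let $h_y(x)=\inf_v\{\ell_y(v)+xv\}$, so that $h_y'=v_y$. For one-sided labels, $v_y(x)$ is $\log\frac{q-x}x$ or $-\log x$. For coercive labels it is $\log\frac{y-x}{q-y+x}$ or $\log(y-x)$. These formulas give the following facts.
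\begin{enumerate}
\item[(P1)] For one-sided $y$ and $0<x\le3/4$, we have $|v_y(x)+\log x|\le C$ and $|v_y'(x)|\le C/x$. For coercive $y$ and $|x|\le3/4$, we have $|v_y(x)|\le C(1+y)$ and $|v_y'(x)|\le C$. In both cases $\ell_y(v_y(x))\le C|x|$.
\item[(P2)] $h_y(x)\ge-C(1+y^2+x^2)$ on $J_y$.
\item[(P3)] If $|\ell_y'(v)|\le1$, then $|\ell_y'(v+s)|\le C(1+y)e^{|s|}$.
\item[(P4)] $|v^\ominus|\le2\ell_y(v)+C(1+y)$.
\end{enumerate}
For small $\eps>0$, define $\tau_0$ by $T(\tau_0)=\eps$, and put $\tau_x=\tau_0+x/(\nu\tau_0)$ and $\eps_x=\eps e^{-x}$. Assumption~\ref{as2} gives $\nu\tau_0^2\sim2\log(1/\eps)$ and $T(\tau_x)\sim\eps_x$.

To treat the population and the sample together, consider a sequence $\eps\to0$. For each term, let $\sE$ be the expectation on a probability space carrying a label $y$ and a variable $\lambda$, with $\lambda\ge0$ when $y$ is one-sided. Put $\hat T(\tau)=\sE[\dist(\lambda,\tau J_y)^2]$ and assume
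\begin{equation}\label{hyp}
\sE[y^4+e^{4|\lambda|}]=O(1),\qquad\sE[\lambda;\ y\text{ one-sided}]\to\mu,\qquad\hat T(\tau_x)\sim\eps_x\ \text{ for each }x .
\end{equation}
Define $\omega^x$ so that $\lambda+\omega^x$ is the projection of $\lambda$ onto $\tau_xJ_y$. Let $\bar x$ be the projection of $\lambda/\tau_0$ onto $[\tau_0^{-4},1/2]$ for one-sided labels, and onto $[-1/2,1/2]$ for coercive ones. Set
$$\bar v=v_y(\bar x),\qquad\Gamma=\sE[\lambda\bar v],\qquad\bar L=\sE[\ell_y(\bar v)]+\Gamma/\tau_0,\qquad\Theta=\Gamma/(\nu\tau_0^3).$$
By (P1), $|\bar v|\lesssim\log\tau_0+y$ and $\sE[\ell_y(\bar v)]\lesssim1/\tau_0$. For one-sided labels, also $|\bar v-\log\tau_0|\le C+|\log\lambda|$. Hence $\Gamma\sim\mu\log\tau_0$, and
\begin{equation}\label{scales}
\bar L\sim\frac{\mu\log\tau_0}{\tau_0},\qquad\Theta\sim\frac{\eps R(\eps)}{2\tau_0}\sim\frac{\bar L}{2\log(1/\eps)},\qquad\frac\Gamma{\tau_x}=\frac\Gamma{\tau_0}-(x+o(1))\Theta .
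\end{equation}

\begin{lemma}\label{lm:scalar}
The following hold uniformly for bounded $x$.
\begin{enumerate}
\item[(a)] We have $\sE|\omega^x|\lesssim\tau_0\eps$. There is $\sigma_x\sim e^xR(\eps)$ such that $\tilde\omega^x=\omega^x+\bar v/\sigma_x$ satisfies
\begin{equation}\label{balance}
2\sE[\lambda\tilde\omega^x]+\eps_x+\sE[(\tilde\omega^x)^2]=O(\eps^{4/3}).
\end{equation}
If $(f-\sigma_x(\tilde\omega^x-\rho\lambda))^\ominus=0$ with $|\rho|\le\eps^{1.01}$, then $\sE[\ell_y(f)]\le\bar L-x\Theta+o(\Theta)$.
\item[(b)] Let $\tau'=\tau_x(1+\eps^{0.1})$. If $\psi\in\tau'J_y$ and $\sE[(\psi-\lambda)^2]\le\eps^{1/2}$, then for all $f\in L^2$,
$$\sE[\ell_y(f)]\ge\bar L-x\Theta-o(\Theta)-\sE[\psi f]/\tau' .$$
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Where $\omega^x\ne0$ we have $|\lambda|=\tau_xc+|\omega^x|$, with $c\ge1$ the modulus of the relevant endpoint of $J_y$. Let $Q=\sE[c|\omega^x|]=-\hat T'(\tau_x)/2$. The convex functions $x\mapsto\hat T(\tau_x)/\eps$ converge to $e^{-x}$, so they and their derivatives converge locally uniformly. Thus $Q\sim\nu\tau_0\eps_x/2$, which bounds $\sE|\omega^x|$. Define $\sigma_x$ by
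$$\Gamma/\sigma_x=\tau_xQ+(\hat T(\tau_x)-\eps_x)/2 .$$
Then $\sigma_x\sim e^xR(\eps)$ and $\sigma_xQ=\Gamma/\tau_x+o(\Theta)$. Since $\sE[\lambda\omega^x]=-\tau_xQ-\hat T(\tau_x)$, the left side of \eqref{balance} equals $\sE[(\tilde\omega^x)^2-(\omega^x)^2]$, which is $O(\eps^{4/3})$.

One-sided losses are decreasing, and $\ell_y$ grows at rate at most $c$ in the direction of $\omega^x$. Therefore
$$\ell_y(f)\le\ell_y(\bar v-\sigma_x\rho\lambda)+\sigma_xc|\omega^x| .$$
By (P3), the first term has mean $\sE[\ell_y(\bar v)]+O(\eps^{0.01})$. Now use \eqref{scales}.

(b) Put $z=\psi/\tau'$. Then $\ell_y(f)\ge h_y(z)-zf$, and
$$h_y(z)=\ell_y(\bar v)+z\bar v-\mathrm{gap},\qquad\mathrm{gap}=\int_{\bar x}^z(\bar v-v_y(s))\,ds .$$
On the event $\{|\lambda|\le\tau_0/2,\ |\psi-\lambda|\le\tau_0^{-4}\}$ we have $|z-\bar x|\lesssim|\bar x|\tau_0^{-2}+\tau_0^{-4}$. There (P1) bounds the gap by $C(z-\bar x)^2/\bar x$ for one-sided labels and by $C(z-\bar x)^2$ for coercive ones. Both bounds are $O(\tau_0^{-4})$.

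The complementary event has probability $O(e^{-2\tau_0})$, and on it (P2) bounds the gap by $C(\log^2\tau_0+y^2+\lambda^2+(\psi-\lambda)^2)$. Hence $\sE[\mathrm{gap}]=O(\tau_0^{-4})=o(\Theta)$. Finally $\sE[z\bar v]=\Gamma/\tau_x+o(\Theta)$ by Cauchy--Schwarz, and \eqref{scales} concludes.
\end{proof}

\begin{lemma}\label{lm:locate}
Let $x_0=O(1)$ and let $\mathcal P\subset\R\times L^2$ be convex. Assume:
\begin{enumerate}
\item[(U)] $\mathcal P$ contains a pair $(\sigma_{x_0},f_0)$ with $f_0$ as in Lemma~\ref{lm:scalar}(a) for $x=x_0$.
\item[(L)] For each fixed $\eta\in\{0,\pm1,\pm\frac12,\pm\frac13,\dots\}$ and each $(\sigma,f)\in\mathcal P$ with $\sigma>0$, there is $\psi$ as in Lemma~\ref{lm:scalar}(b) for $x=x_0+\eta$ such that $-\sE[\psi f]\ge\sigma(\eps_{x_0}-\eps_x-o(\eps))/2$. The term $o(\eps)$ is uniform over $\mathcal P$.
\end{enumerate}
Then any minimizer $(\sigma,f)$ of $\sE[\ell_y(f)]$ over $\mathcal P$ has $\sigma\sim\sigma_{x_0}$ and $\sE[\ell_y(f)]=\bar L-x_0\Theta+o(\Theta)$. Its $\psi$ for $\eta=0$ satisfies $-\sE[\psi f]\le o(\sigma\eps)$.
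\end{lemma}
\begin{proof}
Let $\eta\neq0$. By Lemma~\ref{lm:scalar} and \eqref{scales}, every pair in $\mathcal P$ with $\sigma=e^\eta\sigma_{x_0}$ satisfies
$$\sE[\ell_y(f)]-\sE[\ell_y(f_0)]\ge(e^\eta-1-\eta-o(1))\Theta>0 .$$
The sublevel set through $(\sigma_{x_0},f_0)$ is convex, so it lies between the hyperplanes $\sigma=e^{\pm\eta}\sigma_{x_0}$. This proves $\sigma\sim\sigma_{x_0}$. The other claims follow by comparing the two parts of Lemma~\ref{lm:scalar} at $x=x_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:system}]
Take $\sE=\E$, $\lambda=\Lambda$ and $x_0=0$, so that \eqref{hyp} holds. We use a form of the infinite-dimensional problem of \cite{KB}, with
$$\mathcal P=\{(\sigma',\,a'U+\sigma'G+f'):\ \sigma'\ge0,\ a'\in\R,\ \E[f'^2]\le\sigma'^2/\delta\}.$$
Let $\tau=\gamma/\sigma$ and $\Lambda'=-\tau\ell_Y'(V)$. Then $V=aU+\sigma(G+\Lambda')$, and \eqref{system} reads
$$\E[\Lambda'^2]=-\E[G\Lambda']=1/\delta,\qquad\E[U\Lambda']=0 .$$
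So $(\sigma,V)\in\mathcal P$ and $\E[\Lambda'V]=0$, while $\E[\Lambda'f]\le0$ on $\mathcal P$. By convexity $(\sigma,V)$ is a minimizer.

For (U), take $\rho=\eps^{1.1}$ and $f_0=\sigma_0(t_*U+G+\Lambda+\tilde\omega^0-\rho\Lambda)$. By \eqref{balance}, $\E[(\Lambda+\tilde\omega^0)^2]=1/\delta+O(\eps^{4/3})$, and subtracting $\rho\Lambda$ brings this below $1/\delta$.

For (L), take $\psi=(\Lambda+\omega^x)(1-\alpha'\sign(U\Lambda))$, with $\alpha'$ chosen so that $\E[U\psi]=0$. H\"older's inequality gives
$$|\alpha'|\lesssim\E|U\omega^x|\lesssim\|\omega^x\|_1^{1/2}\|\omega^x\|_2^{1/2}=o(\sqrt\eps).$$
Thus $\E[(\psi-\Lambda)^2]=\eps_x+o(\eps)$. Since $\psi$ vanishes where $\Lambda$ does, $-\E[\psi G]=\E[\psi\Lambda]$. For $(\sigma',f)\in\mathcal P$ it follows that
$$-\E[\psi f]\ge\sigma'\big(\E[\psi\Lambda]-\tfrac12\E[\psi^2]-\tfrac1{2\delta}\big)=\tfrac12\sigma'\big(\eps-\E[(\psi-\Lambda)^2]\big).$$
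Lemma~\ref{lm:locate} now gives $\sigma\sim R(\eps)$ and $\E[\ell_Y(V)]\sim\mu\log\tau_0/\tau_0$.

Next, $\E[\Lambda\Lambda']\ge-\E[(G+t_*U)\Lambda']=1/\delta$, so $\E[(\Lambda'-\Lambda)^2]\le\eps$. As $\Lambda'\in\tau J_Y$, this gives $T(\tau)\le\eps$, that is, $\tau\ge\tau_0$. With $v'=v_Y(1/\tau)$, convexity and (P1) give
$$\E[\ell_Y(V)]\le\E[\ell_Y(v')]+\E[\Lambda'v']/\tau=(\mu+o(1))\log\tau/\tau .$$
Hence $\tau\sim\tau_0$. Finally, on $\{\Lambda\ne0\}$ we have $V/\sigma=(a/\sigma-t_*)U+\Lambda'-\Lambda$, and $\E|V^\ominus|=O(1)$ by (P4). Since $\PP(\Lambda\ne0\mid U,Y)>0$, Assumption~\ref{as1} forces $a/\sigma\to t_*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:glm}]
All moments of $Y$ are finite, and every label has positive probability given the index. This gives Assumption~\ref{as1}.

The probability of each label is log-concave in the index. By Pr\'ekopa's theorem, the density $f_y$ of $G+t_*U$ on $\{Y=y\}$ is log-concave. At each end of the line, $-2\log f_y(x)/x^2$ has a positive limit. The limit is $1/(1+t_*^2)$ if the label probability decays at most exponentially in the corresponding direction. It is $1$ if that probability decays doubly exponentially or if $t_*=0$.

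Each finite nonzero endpoint of $J_y$, of modulus $c$, contributes to $T$ a term $\int(x-\tau c)_+^2f_y(\pm x)\,dx$. This term is log-concave in $\tau$, and minus its logarithm is asymptotic to $\nu'\tau^2/2$ for some $\nu'>0$. By convexity its logarithmic derivative is asymptotic to $-\nu'\tau$. A finite sum of such terms satisfies Assumption~\ref{as2}, with $\nu$ the smallest $\nu'$. Poisson labels $y>M$ contribute $O(e^{-c'M^2\tau^2})$ to $T$ and $T'$, because $\Lambda$ is sub-Gaussian. This is negligible for large $M$.
\end{proof}

\section{The law of the anchor: Lemma~\ref{lm:anchor}}\label{B}
\begin{proof}[Proof of Lemma~\ref{lm:anchor}]
We argue face by face, as in the proof of the conic Steiner formula \cite{MT}. Condition on $(u_i,y_i)_i$, and let $Z$ have rows $z_i$, $i\le n_0$. Draw an independent $z_0\sim N(0,I_m)$ and let $\beta$ be its projection onto the cone $\{\beta:Z\beta\in K^*\}$. Put $\mathcal A(n_0)=\{\beta\ne0\}$. If this cone is nonzero, then almost surely one of $\pm z_0$ has a nonzero projection. This proves (a).

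The projection is characterized by
$$\beta=z_0+Z^\top\tilde\lambda,\qquad\tilde\lambda\in K,\qquad Z\beta\in K^*,\qquad\ip{\tilde\lambda}{Z\beta}=0 .$$
Fix a face $H$ of $K$ of dimension $d<m$. Split $Z$ into independent Gaussian blocks $Z_1$ and $Z_2$, with values in $\operatorname{span}H$ and $H^\perp$. Define
$$\tilde\lambda_H=-(Z_1Z_1^\top)^{-1}Z_1z_0,\qquad\beta_H=z_0+Z_1^\top\tilde\lambda_H\in\ker Z_1 .$$
Let $\bar\lambda$ and $\beta_0$ be their directions. Let $\lambda=\chi_d\bar\lambda$ with an independent chi variable $\chi_d$ (and $\lambda=0$ if $d=0$), and put $G=Z\beta_0-\lambda$. By rotation invariance, $\lambda$ is standard Gaussian in $\operatorname{span}H$. Also $Z\beta_0=Z_2\beta_0$ is standard Gaussian in $H^\perp$ and independent of $(Z_1,z_0,\chi_d)$. So $G\sim N(0,I_{n_0})$.

Let $E_H$ be the event that $\tilde\lambda_H$ and $Z\beta_H$ lie in the relative interiors of $H$ and $K^*\cap H^\perp$. On $E_H$ we have $\beta=\beta_H$, and $Z\beta$ determines $H$, so these events are disjoint. Conversely, suppose $\beta\ne0$ and let $H$ be the smallest face containing $\tilde\lambda$. Then $Z_1\beta=0$, so almost surely $d<m$ and $E_H$ holds. Thus the $E_H$ partition $\mathcal A(n_0)$ up to null sets.

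On $E_H$ we use the variables just defined, together with $\xi=Z^\top\bar\lambda$ (and $\xi=0$ if $d=0$). By Moreau's decomposition, $E_H$ is almost surely the event that the projection of $-G$ onto $K$ lies in the relative interior of $H$. That projection is then $\lambda$. Summing over $H$ proves (b), and $Xb_0=tu+G+\lambda=\zeta+\lambda$.

For (c), fix $H$. Since $E_H$ is determined by $G$, it may be ignored when computing conditional laws. The vector $\beta_0$ is uniform on the unit sphere of $\ker Z_1$. Given $\beta_0$, the matrix $Z_1Z_1^\top$ is Wishart with $m$ degrees of freedom, and $(Z_1Z_1^\top)^{-1/2}Z_1$ is an independent uniform frame in $\beta_0^\perp\cong\R^{m-1}$. So $Z_1$ restricted to $\beta_0^\perp$ has the Gaussian density weighted by $\det(Z_1Z_1^\top)^{1/2}$.

Given $(Z_1,\beta_0)$, we have $\tilde\lambda_H\sim N(0,(Z_1Z_1^\top)^{-1})$. Its direction has density $c_d\det(Z_1Z_1^\top)^{1/2}\|Z_1^\top\bar\lambda\|^{-d}$. Choose a basis of $\operatorname{span}H$ starting with $\bar\lambda$. Then $Z_1$ consists of the row $\xi$ and a $(d-1)\times(m-1)$ block $A$. Given $(\beta_0,\bar\lambda)$, their law is the Gaussian law weighted by
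$$\det(Z_1Z_1^\top)\|\xi\|^{-d}=\|\xi\|^{2-d}\det(AP_{\xi^\perp}A^\top).$$
Under the Gaussian law, the last determinant is a product of independent $\chi^2_l$ variables, $m-d\le l\le m-2$, whatever the value of $\xi$. Hence $\|\xi\|^2\sim\chi^2_{m+1-d}$. Given $\xi$, the density of $A$ has second moment $\prod_l(1+2/l)\le m^2$. The other blocks of $\widetilde Z$ are $Z_2$ and the new rows, restricted to $\beta_0^\perp$. They are conditionally independent standard Gaussians.
\end{proof}

Put $\zeta_i^*=G_i+t_*u_i$ and $\Lambda_i=(\zeta_i^*)^\ominus$. The next estimates are stated under the reference law. By Lemma~\ref{lm:anchor}(b), they also hold w.o.p.\ for every anchor.

\begin{lemma}\label{lm:ref}
W.o.p., uniformly over $n_0\in\mathcal W$ and rows $i\le2\delta_\infty p$:
\begin{enumerate}
\item[(i)] $|u_i|,|G_i|\le\log p$, $|t-t_*|\le p^{-0.49}$ and $|\zeta_i-\zeta_i^*|\le p^{-0.48}$.
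\item[(ii)] For $l\ge p^{-0.48}$, at most $Cpl$ old rows have $|\zeta_i|\le l$.
\item[(iii)] $|F|$ and $\|\lambda\|^2$ are $m+O(p^{0.54})$.
\item[(iv)] The averages over old rows of $\lambda_i1\{y_i\text{ one-sided}\}$, $|u_i\lambda_i|$, $|(\pm u_i)^\ominus|1_F(i)$ and $(\zeta_i^\oplus)^2$ converge to their positive population values. Also $\sum_i(u_i^4+y_i^4+e^{4|\zeta_i|})\lesssim p$.
\item[(v)] Over any $k$ consecutive rows, $\sum(u_i^2+y_i^2+\zeta_i^2)\lesssim k+D_*$. If $k\ge D_*$, then $\sum(\zeta_i^\ominus)^2=(1+o(1))k/\delta_\infty$ and $|\sum u_i\Lambda_i|\le k^{0.6}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Rosenthal's inequality, a sum of $k\ge D_*$ i.i.d.\ variables with all moments finite is w.o.p.\ within $k^{0.505}$ of its mean. So by \eqref{stein} the decreasing function $s\mapsto\sum_{i\le n_0}u_i(G_i+su_i)^\ominus$ is $O(p^{0.505})$ at $t_*$. Its slope is at most $-cp$ on $[t_*-1,t_*+1]$, because a positive fraction of rows satisfy
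\begin{equation}\label{deep}
|u_i|\ge1,\qquad G_i<-(|t_*|+1)|u_i| .
\end{equation}
With Gaussian tail bounds this gives (i). The variable $\zeta_i^*$ has a bounded density, so (ii) follows from (i) and Chernoff's bound at dyadic $l$. For the rest, use (i) and (ii) to replace $\zeta_i$ by $\zeta_i^*$, then apply the concentration bound and \eqref{stein}.
\end{proof}

\section{Proof of Proposition~\ref{pr:cert}}\label{C}
By Lemmas~\ref{lm:anchor}(c) and \ref{lm:ref}, we may assume $k+D_*\lesssim\mathcal E=o(p)$. Then $r\to0$ and $r\gtrsim p^{-0.33}$, so $p^{0.55}\le pr^{4/3}$. The notation $\tO$ hides powers of $\log(1/r)$. Since $\err=pr^{13/4}$, every term $\tO(pr^{10/3})$ is $o(\err)$. This includes $\tO(r^2p^{0.55})$ and $\tO(r\mathcal E)$.

\subsection{A test vector}
Let $f_*$ be the density of $G+t_*U$ on the event that $Y$ is one-sided. It is Lipschitz and $f_*(0)>0$. Let $r_1$ be the smallest element of $p^{-2}\mathbb N$ for which
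$$B:=\tfrac16n_0f_*(0)\E[G_+^3]\,r_1^3\ \ge\ \tfrac12(\mathcal E+W+\err).$$
Then $r_1\asymp r$, and the two sides differ by $o(\err)$.

Let $g$, indexed by the rows, and $g'\in\{w,\beta_0\}^\perp$ be independent standard Gaussian vectors. Let $P$ be the projection onto $\lambda^\perp$. Define
$$\tilde g_i=g_i1\{|g_i|\le\log(1/r_1)\},\quad\hat g=P\tilde g,\quad\Delta=r_1\hat g-\omega,\quad\zeta'=\zeta+\Delta,\quad\psi=(\zeta')^\ominus .$$
Given $\mathcal G$, the entries of $\tilde g$ are independent, symmetric and sub-Gaussian. So w.o.p.\ $|\ip{\hat g}f|\le\|f\|\log p$ for each $\mathcal G$-measurable $f$ used below, and $\|\hat g-\tilde g\|_\infty\le p^{-0.49}$. Also
$$\|g-\tilde g\|^2\le r_1^{10}\sum_ig_i^2e^{10|g_i|}\lesssim pr^{10},\qquad r_1^2\|\hat g_F\|^2=mr_1^2+o(\err).$$

\begin{lemma}\label{lm:test}
W.o.p., $\ip u\psi=\tO(pr^2)$ and, up to errors $o(\err)$,
\begin{align}
\|\psi-\lambda\|^2&=mr_1^2-D_0-\err,\label{t1}\\
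-r_1\ip{\hat g}\psi&=mr_1^2,\label{t2}\\
\ip\psi{Xb_0}&=B-\Sigma,\label{t3}\\
\ip\lambda{\psi-\lambda}&=\ip\lambda\omega+B.\label{t4}
\end{align}
There is also $\psi'$, nonnegative on one-sided rows, that satisfies \eqref{close}, \eqref{t1}--\eqref{t3} and $\ip u{\psi'}=0$.
\end{lemma}
\begin{proof}
Put $\kappa_i=|\zeta_i'|1\{\zeta_i\zeta_i'<0\}$ on old one-sided rows, and $\kappa_i=0$ elsewhere. On old rows,
\begin{equation}\label{kink}
\psi-\lambda=-\Delta_F+\kappa .
\end{equation}
Rows with $\min(\lambda_i,\lambda_i+\omega_i)\ge1$ have $\kappa_i=0$. So $\kappa_i\ne0$ implies $|\omega_i|\le r^2$ and $|\zeta_i|+\kappa_i=\tO(r)$, and there are $\tO(pr)$ such rows. We claim that for both $I=F$ and $I=\{1,\dots,n_0\}\setminus F$,
\begin{equation}\label{sums}
\sum_I\kappa_i|\zeta_i|=B+o(\err),\qquad\sum_I\kappa_i^2=2B+o(\err).
\end{equation}
Replace $(\zeta_i,\zeta_i')$ by $(\zeta_i^*,\zeta_i^*+r_1\tilde g_i)$, which moves the relevant pairs by at most $r^{4/3}$. The $O(pr^{4/3})$ rows with $|\zeta_i|\le r^{4/3}$ contribute $\tO(r^2)$ each. Each of the other $\tO(pr)$ relevant terms changes by $\tO(r^{7/3})$. The total change is $\tO(pr^{10/3})$.

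Under the reference law and for fixed $r_1$, the resulting sums have i.i.d.\ terms of size $\tO(r^2)$. By Hoeffding's inequality and a union bound over the grid of $r_1$, they are within $\tO(r^2p^{0.51})$ of their means. The means are $B(1+O(r))$ and $2B(1+O(r))$, because $\int_0^ax(a-x)\,dx=a^3/6$ and $\int_0^a(a-x)^2dx=a^3/3$. This proves \eqref{sums}.

Where $\kappa_i\neq0$, we have $\Delta_i=\kappa_i+|\zeta_i|$ on $F$ and $\Delta_i=-\kappa_i-|\zeta_i|$ off $F$. Hence, up to $o(\err)$,
$$\ip{\Delta_F}\kappa=3B,\qquad\ip\Delta\kappa=0,\qquad\|\kappa\|^2=4B,\qquad\ip\omega\kappa=0,\qquad\|\Delta_F\|^2=mr_1^2+W .$$
On new rows, $\|\psi-\zeta^\ominus\|\le\|\Delta_{\rm new}\|=\tO(r\sqrt{\mathcal E})$. Up to $\tO(r\mathcal E)$, these rows therefore contribute $\Sigma$ to \eqref{t1}, zero to \eqref{t2} and $-\Sigma$ to \eqref{t3}.

Now use \eqref{kink} and $\hat g\perp\lambda$. Up to $o(\err)$, the left side of \eqref{t1} is $mr_1^2+W-6B+4B+\Sigma$, and the choice of $B$ gives \eqref{t1}. The left side of \eqref{t2} is $r_1\ip{\hat g}{\Delta_F}-\ip{\Delta+\omega}\kappa=mr_1^2$. On old rows $Xb_0=\zeta^\oplus$ vanishes on $F$, which gives \eqref{t3}. The left side of \eqref{t4} is $\ip\lambda\omega+\ip\lambda\kappa$. Since $\ip u\lambda=0$,
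$$\ip u\psi=-r_1\ip{u_F}{\hat g}+\ip{u_F}{\omega_F}+\ip u\kappa+O(\mathcal E).$$
The first two terms are $O(pr^2)$. The rows with $|u_i|\le\log(1/r)$ contribute $\tO(pr^2)$ to $\ip u\kappa$. The other rows contribute at most $\tO(r^2)\sum_i|u_i|e^{|u_i|}$, which is w.o.p.\ $\tO(pr^2)$.

Finally, let $\psi_i'=\psi_i(1-\alpha's_i)$ with $s_i=\sign(u_i\lambda_i)$, and choose $\alpha'$ so that $\ip u{\psi'}=0$. Since $\sum u_is_i\psi_i=\sum|u_i\lambda_i|+O(pr)\asymp p$, we have $\alpha'=\tO(r^2)$. With $f_i=s_i\lambda_i$, the vector $\psi'-\psi$ equals $-\alpha'f$ plus a vector of norm $\tO(r^3\sqrt p)$. Also $|\ip f{\hat g}|\lesssim\sqrt p\log p$, and $|\ip f{\psi-\lambda}|\lesssim pr^{3/2}$ by \eqref{kink}. So \eqref{t1} and \eqref{t2} change by $o(\err)$. Equation \eqref{t3} is unchanged because $s$ is supported on $F$. The bounds \eqref{close} follow from \eqref{t1} and $r_1\|\hat g\|_\infty=\tO(r)$.
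\end{proof}

\subsection{Comparison}
We use Gordon's inequality \cite{gordon} in the form of \cite{TOH}. Let $\widetilde Z,g,g'$ be standard Gaussian. Let $f_1$ and $f_2$ be linear functions, one of the minimizing variable and the other of the maximizing variable. If both variables range over compact sets and $\Psi$ is continuous, then
$$\PP\big(\min\max\{\ip{f_2}{\widetilde Zf_1}+\Psi\}<c\big)\le2\,\PP\big(\min\max\{\|f_1\|\ip g{f_2}+\|f_2\|\ip{g'}{f_1}+\Psi\}<c\big).$$
We apply this given $\mathcal G$. By Lemma~\ref{lm:anchor}(c) and Cauchy--Schwarz, an event of conditional Gaussian probability $\pi$ has true conditional probability at most $m\sqrt\pi$. By Jensen's inequality, it suffices to bound the auxiliary problem w.o.p.\ jointly in $(\mathcal G,g,g')$. We may assume $\|g'\|^2=m+O(p^{0.51})$ and $|\ip{g'}\xi|\le\sqrt{D_0}\log p$.

\emph{Part (b).} Let $\mathcal S$ be the set of vectors $\phi$ that are nonnegative on one-sided rows, satisfy \eqref{close}, are orthogonal to $u$, and have $|\ip\phi{Xb_0}+(D-W)/2|\le\err$. This set is compact and $\mathcal G$-measurable, and it contains $\psi'$ by Lemma~\ref{lm:test}. Consider $\min_{\|\theta\|=1}\max_{\phi\in\mathcal S}-\ip\phi{X\theta}$. Choosing $\phi=\psi'$ shows that its auxiliary problem has value at least
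$$-\ip g{P\psi'}-\big\|\ip{\psi'}{\bar\lambda}\xi-\|P\psi'\|g'\big\| .$$
The first term is $mr_1+o(\err/r)$ by \eqref{t2}. We have $\ip{\psi'}{\bar\lambda}^2=m(1+O(r))$ and $\|P\psi'\|\le\|\psi'-\lambda\|$. By \eqref{t1}, the square of the norm is therefore at most $m(mr_1^2-\err/2)$. The auxiliary value is thus at least $\err/(5r_1)$.

So w.o.p.\ every $\theta$ admits $\phi\in\mathcal S$ with $-\ip\phi{X\theta}\ge c\,\mathcal Er^{-3/4}\|\theta\|$. The definition of $\mathcal S$ then gives \eqref{dual}.

\emph{Part (a).} Let $\mathcal S$ be the set of pairs $(\theta,f)$ with $\|\theta\|\le r_1$, $f\perp\lambda$ and $\|f\|\le p$, such that
$$\big(Xb_0+\ip\xi\theta\bar\lambda+f-\omega+\rho\lambda\big)^\ominus=0$$
for some $\rho$ in the interval stated in (a). This set is compact, convex and $\mathcal G$-measurable. We need a pair in $\mathcal S$ with $\widetilde Z\theta=f$. By separation, this is equivalent to
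$$\min_{z\perp\lambda,\ \|z\|=1}\ \max_{(\theta,f)\in\mathcal S}\ip z{\widetilde Z\theta-f}\ge0 .$$
The auxiliary value is nonnegative as soon as some pair in $\mathcal S$ has $\|f-\|\theta\|Pg\|\le\ip{g'}\theta$.

Let $x=(\mathcal E-D')/2\in\{0,D_0\}$ and $f=r_1\hat g+P\psi$. Choose $\theta$ of norm $r_1$ with $\ip\xi\theta=x/\|\lambda\|$ and with its remaining component along $P_{\xi^\perp}g'$. Its component along $\xi$ has squared length at most $D_0/\|\lambda\|^2=o(r^2)$. So $\ip{g'}\theta>0$, and by \eqref{t1},
$$\ip{g'}\theta^2\ge mr_1^2-D_0-o(\err)\ge\big(\|\psi-\lambda\|+r_1\|g-\tilde g\|\big)^2\ge\|f-r_1Pg\|^2 .$$
Finally,
$$Xb_0+\ip\xi\theta\bar\lambda+f=\omega+(\zeta')^\oplus-\rho\lambda,\qquad\text{where }\rho\|\lambda\|^2=\ip\lambda{\psi-\lambda}-x .$$
By \eqref{t4} and the choice of $B$, the pair lies in $\mathcal S$. \qed

\subsection{Existence and the sign of $D$}
W.o.p.\ $\|X\|_{\rm op}\lesssim\sqrt p$. On $F$ we have $Xb=\alpha u+X\theta$. So Lemma~\ref{lm:ref}(iv) gives, for all $b$,
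\begin{equation}\label{alpha}
|\alpha|\lesssim\|\theta\|+\|(Xb)^\ominus\|_1/p .
\end{equation}

\begin{lemma}\label{lm:sign}
Suppose there are no auxiliary rows. W.o.p., if $\max(k,D_0)\ge D_*$, then $D\le-3\,\err$ implies $n<N$, and $D\ge3\,\err$ implies $n\ge N$.
\end{lemma}
\begin{proof}
Take $\omega=0$. If $D\le-3\,\err$, the two values of $\rho$ in part (a) have opposite signs. A convex combination has $\rho=0$ and gives a separator.

Suppose $D\ge3\,\err$ and $(Xb)^\ominus=0$. The left side of \eqref{dual} is then nonpositive. If $\sigma\ge0$, this forces $\sigma=0$ and $\theta=0$, so $b=0$ by \eqref{alpha}. If $\sigma<0$, it gives $|\alpha|+\|\theta\|\lesssim r^{3/4}|\sigma|$. On old rows $(Xb)^\ominus$ is then within $o(|\sigma|\sqrt p)$ of $|\sigma|\zeta^\oplus$, which has norm of order $|\sigma|\sqrt p$. This is a contradiction.
\end{proof}

\section{Choice of the anchor: Lemma~\ref{lm:choice}}\label{D}
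We first locate $N$. Gaussian profiles for conic phase transitions were established for deterministic cones in \cite{GNP}. Our cone is random, so we give the argument.

\begin{lemma}\label{lm:clt}
$(N-\delta_\infty p)/\sqrt p\Rightarrow N(0,\delta_\infty^3s_*^2)$.
\end{lemma}
\begin{proof}
Let $\mathcal C\subset\R^{n_0}$ be a polyhedral cone that is not a subspace. Let $M$ be the dimension of the smallest face containing the projection of a standard Gaussian vector onto $\mathcal C$. By the Crofton formula and the interlacing inequality \cite[Section 5]{ALMT}, a uniformly random $m$-dimensional subspace meets $\mathcal C\setminus\{0\}$ with probability between $\PP(M>n_0-m)$ and $\PP(M\ge n_0-m)$.

Apply this, given $(u_i,y_i)_i$, to $K^*$ and the range of $Z$. Here $M=n_0-d$. W.o.p.\ $K^*$ is not a subspace and $\pm w$ are not separators. Hence, with $d$ under the reference law,
$$\PP(d<m)-o(1)\le\PP(N>n_0)\le\PP(d\le m)+o(1).$$
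Linearizing the equation for $t$ gives $t-t_*=\sum_{i\le n_0}u_i\Lambda_i/(n_0\E[U^2;\Lambda\ne0])+o_P(p^{-1/2})$. The derivative of $s\mapsto\PP((G+sU)^\ominus\ne0)$ at $t_*$ is $-\E[U\Phi'(t_*U);Y\text{ one-sided}]$. Integrating out $G$ in $\E[U\Lambda]=0$ shows that this equals $-t_*\E[U^2;\Lambda\neq0]$. The indicators indexed by $s$ form a VC class, so their empirical process is asymptotically equicontinuous. Therefore
$$d=\sum_{i\le n_0}\big(1\{\Lambda_i\ne0\}-t_*u_i\Lambda_i\big)+o_P(\sqrt p).$$
By \eqref{stein}, the summands have mean $1/\delta_\infty$ and variance $s_*^2$. Apply the central limit theorem at $n_0=\lfloor\delta_\infty p+x\sqrt p\rfloor$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:choice}]
We use independent randomizations for different $n_0$.

\emph{Step 1: many anchors have $D_0\in[D_*,2D_*]$.} Consider the times $n_0$ with $1.2\,\delta_\infty D_*\le N-n_0\le1.8\,\delta_\infty D_*$. With probability tending to one they lie in $\mathcal W$, by Lemma~\ref{lm:clt}, and at least a third of them satisfy $\mathcal A(n_0)$, by Lemma~\ref{lm:anchor}(a). For such a time, use Lemmas~\ref{lm:sign} and \ref{lm:ref}(v). If $D_0<D_*$, then $N\le n_0+\lceil1.1\,\delta_\infty D_*\rceil$. If $D_0>2D_*$, then $N>n_0+\lceil1.9\,\delta_\infty D_*\rceil$. Both are impossible, so at least $cD_*$ anchors have $D_0\in[D_*,2D_*]$.

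Steps 2 and 3 concern a single sequence with the reference law, used for all $n_0\in\mathcal W$.

\emph{Step 2: \eqref{regular} holds for all $n_0$ with probability tending to one.} Write $\dist(\Lambda,\tau J_Y)=(|\Lambda|-\tau c)_+$ with $c\in[1,\infty]$. For finite $c$,
$$(|\Lambda|-\tau c)_+^4=12c^2\int_\tau^\infty(s-\tau)(|\Lambda|-sc)_+^2\,ds .$$
By Assumption~\ref{as2}, the event $\{c\le M\}$ contributes $O(M^2T(\tau)/\tau^2)$ to the fourth moment. The event $\{c>M\}$ contributes $O(e^{-c'M^2\tau^2})$. Taking $M$ large shows that $\E[\dist(\Lambda,\tau J_Y)^4]/T(\tau)$ is bounded and tends to zero.

Fix a small $\eta>0$ and take the grid of values $\tau\ge1/2$ with $pT(\tau)=\eta(1+\eta)^l$, $l\ge-2$. Consider $\sum_{i\le n_0}\dist(\Lambda_i,\tau J_{y_i})^2$ for $n_0$ at either end of $\mathcal W$. By Chebyshev's inequality, its relative error at the $l$th grid point exceeds $\eta$ with probability at most $C_\eta(1+\eta)^{-l}$ times the ratio above. The sum over $l$ tends to zero by dominated convergence.

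Monotonicity in $\tau$ and $n_0$ extends the estimate, with relative error $O(\eta)$, to all $n_0\in\mathcal W$ and all $\tau\ge1$ with $pT(\tau)\ge\eta$. Replacing $\Lambda_i$ by $\lambda_i$ has no more effect than shifting $\tau$ by $p^{-0.48}$, which changes $T$ by a factor $1+o(1)$. Now let $\eta\to0$ slowly.

\emph{Step 3: w.o.p.\ at most $CD_*$ times $n_0\in\mathcal W$ have $m-3D_*\le d<m$.} Compare two times $n_0$ and $n_0+k$ in $\mathcal W$, with $k\ge D_*$. By Lemma~\ref{lm:ref}(i) and (v), the added rows change the equation for $t$ by $O(k^{0.6})$. So $t$ moves by $O(k^{0.6}/p)$. The points $-G_i/u_i$ are i.i.d.\ Cauchy, so w.o.p.\ every interval of this length near $t_*$ contains $O(k^{0.6})$ of them. Only that many rows can leave $F$. Meanwhile at least $ck$ added rows satisfy \eqref{deep} and enter $F$. Thus $d$ increases by at least $ck/2$, which proves the claim.

\emph{Step 4.} By Lemma~\ref{lm:anchor}(c), w.o.p.\ $D_0\le2D_*$ implies $d\ge m-3D_*$. By Lemma~\ref{lm:anchor}(b), the expected number of anchors that have $D_0\le2D_*$ and violate \eqref{regular} is therefore at most
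$$\E_{\rm ref}\big[\#\{n_0\in\mathcal W:\ m-3D_*\le d<m,\ \eqref{regular}\text{ fails}\}\big]+o(1).$$
This is $o(D_*)$ by Steps 2 and 3. Markov's inequality and Step 1 finish the proof.
\end{proof}

\section{Proofs of Theorems~\ref{th:main}, \ref{th:window} and \ref{th:lrt}}\label{E}
\subsection{The random walk}
Let $n_0$ be the first time with the properties in Lemma~\ref{lm:choice}. All the w.o.p.\ statements above apply to it, by a union bound over $\mathcal W$. It is a stopping time, so the triples $(u_i,y_i,G_i)_{i>n_0}$ are i.i.d.\ with the reference law and independent of the past.

Let $D_n$ denote $D$ at sample size $n$, without auxiliary rows. By Lemma~\ref{lm:ref}(i), each of its steps is within $p^{-0.47}$ of the corresponding step of
$$D_n^*=-D_0+\sum_{n_0<i\le n}\Lambda_i^2 .$$
Let $N'$ be the first $n$ with $D_n^*>0$. The step $\Lambda^2$ is non-lattice with finite mean, and $D_0\to\infty$. The key renewal theorem \cite[Chapter XI]{feller} gives $(D^*_{N'+k})_k\Rightarrow(S_k)_k$ in finite-dimensional distributions. Since $N'-n_0\asymp D_*$, the same limit holds for $D_n$. So with probability tending to one,
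$$D_{N'-1}\le-\sqrt{\eta_p},\qquad D_{N'}\ge\sqrt{\eta_p}.$$
At these two times $\err\lesssim p^{-0.07}$, so Lemma~\ref{lm:sign} shows that $N=N'$. Applying the strong law of large numbers after time $N'$, we conclude that
\begin{equation}\label{walk}
(D_{N+k})_k\Rightarrow(S_k)_k,\qquad\max_{k_p\le k\le\bar k_p}|\delta_\infty D_{N+k}/k-1|\to0\ \text{ in probability}.
\end{equation}

\subsection{The estimator and the deviance}
Let $N\le n\le N+\bar k_p$ and $\eps=D_n/n$. Allow auxiliary rows, and define $x_0$ by $D=n\eps_{x_0}$. Without auxiliary rows $x_0=0$. With them, we work on the event that $|x_0|$ is at most an arbitrary fixed constant.

We have $\mathcal E\asymp n-n_0$ and $\mathcal E\le D+4D_*$. Also $\mathcal E/D\lesssim r^{-1/20}$. This is clear if $D\ge D_*$, and otherwise $r\asymp p^{-0.33}$ and $D\ge1/\log p$. It follows that
\begin{equation}\label{sizes}
\eps\lesssim r^3,\qquad r\lesssim\eps^{0.32},\qquad\err/n\lesssim\eps^{1.06},\qquad\tau_0^2\asymp\log(1/r).
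\end{equation}
Let $\sE$ be the average over the $n$ data rows. Conditions \eqref{hyp} hold by Lemma~\ref{lm:ref}(iv) and \eqref{regular}. We apply Lemma~\ref{lm:locate} to
$$\mathcal P=\{(\sigma,(\bx_i^\top b)_{i\le n}):\ b=\sigma b_0+\alpha w+\theta\text{ is orthogonal to the auxiliary rows}\}.$$
We invoke Proposition~\ref{pr:cert} for all $n$ and all $\eta\in\{0\}\cup\{\pm1/l:l\le p\}$ at once. The argument then applies along any sequence of choices of $n$ and of outcomes in an event of probability $1-o(1)$. Its conclusions are therefore uniform in $n$.

\emph{Condition (U).} Take $\omega=\tilde\omega^{x_0}$ on data rows and $\omega=0$ on auxiliary rows. For bounded $x$, the vector $\omega^x$ is supported on $F$, with $\|\omega^x\|^2\lesssim\mathcal E$ and $\|\omega^x\|_1\lesssim\tau_0\mathcal E$. Hence
$$|\ip u{\omega^x}|\le\|u\|_4\|\omega^x\|_1^{1/2}\|\omega^x\|_2^{1/2}=\tO(pr^{9/4}).$$
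On one-sided rows with $\omega_i^x\neq0$, both $\lambda_i$ and $\lambda_i+\omega^x_i$ are at least $\tau_x$. Also $|\bar v_i|/\sigma_{x_0}=\tO(r^3)(1+y_i)$, and one-sided labels are bounded. So $\omega$ is admissible.

Apply Proposition~\ref{pr:cert}(a) with $D'=D$. Since $\|\omega\|^2-W=O(n\eps^{4/3})$, equations \eqref{balance} and \eqref{sizes} give $|\rho|\le\eps^{1.01}$. The vector $b=\sigma_{x_0}(b_0+\theta)$ proves (U).

\emph{Condition (L).} On every data row, choose $\omega_i$ so that $\zeta_i^\ominus+\omega_i$ is the projection of $\zeta_i^\ominus$ onto $\tau_xJ_{y_i}$. Put $\omega=0$ on auxiliary rows. On old rows $\omega=\omega^x$, so only the condition on $\omega_{\rm new}$ remains to be checked.

Let $k'$ be dyadic with $k'/2<n-n_0\le k'$. Then $T(\tau_x-p^{-0.48})\le Ck'/p$. So $\|\omega_{\rm new}\|^2$ is at most the sum of $\dist(\Lambda_i,\tau J_{y_i})^2$ over $n_0<i\le n_0+k'$, where $\tau$ is defined by $T(\tau)=Ck'/p$. This sum has mean $Ck'^2/p$, while $r^2\mathcal E\asymp k'(k'/p)^{2/3}$. By Markov's inequality, the condition fails for some $n$ with probability $O(\sum_{k'}(k'/p)^{1/3})=o(1)$.

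Now apply Proposition~\ref{pr:cert}(b). On data rows $\psi_i^0\in\tau_xJ_{y_i}$. So \eqref{close} and \eqref{sizes} give the hypotheses of Lemma~\ref{lm:scalar}(b). Since $W=n\hat T(\tau_x)$, inequality \eqref{dual} reads
\begin{equation}\label{final}
-\sE[\psi f]\ge\tfrac12\sigma(\eps_{x_0}-\eps_x-o(\eps))+c\,\eps r^{-3/4}\|\theta\|
\end{equation}
for $(\sigma,f)\in\mathcal P$ with $\sigma>0$. This proves (L).

Lemma~\ref{lm:locate} shows that the minimizer has $\sigma\sim e^{x_0}R(\eps)$ and loss $n(\bar L-x_0\Theta+o(\Theta))$. Its last assertion and \eqref{final} give $\|\theta\|=o(\sigma)$. By (P4), $\|(Xb)^\ominus\|_1\lesssim p$ at the minimizer, so $\alpha=o(\sigma)$ by \eqref{alpha}. Without auxiliary rows we obtain, uniformly in $n$,
\begin{equation}\label{result}
\hat\sigma_n\sim R(D_n/n),\qquad\hat a_n/\hat\sigma_n\to t_*,\qquad\Dev_n=2n(\bar L+o(\Theta)).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}]
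For $k\ge0$, combine \eqref{walk} and \eqref{result}. For $k<0$, let $n=N+k$. With probability tending to one, $n\ge n_0$ and $\err=o(|D|)$. Also $|D|=O_P(1)$.

Fix $\eta\in(0,1)$. Let $\omega_i=(1-\eta)|D|/(2\mu n)$ on one-sided rows and $\omega_i=0$ elsewhere. This vector is admissible, $W=o(|D|)$, and $\ip\lambda\omega\sim(1-\eta)|D|/2$. The two values of $\rho$ in Proposition~\ref{pr:cert}(a) therefore have opposite signs. A convex combination gives $b=b_0+\theta$ with $(Xb-\omega)^\ominus=0$ and $\|b\|\to\sqrt{1+t_*^2}$. Hence
$$2\mu n\sqrt{1+t_*^2}\,\mar_n\ge(1-\eta-o(1))|D| .$$
Conversely, apply Proposition~\ref{pr:cert}(b) with $\omega=0$ to a unit separator attaining the margin. By \eqref{close}, the one-sided entries of $\psi$ sum to $(\mu+o(1))n$. So
$$(\mu+o(1))n\,\mar_n\le\ip\psi{Xb}\le\tfrac12\sigma|D|+|\sigma|\,\err-c\,\mathcal Er^{-3/4}\|\theta\| .$$
This forces $\sigma>0$ and $\|\theta\|=o(\sigma)$. By \eqref{alpha}, $\sigma\to(1+t_*^2)^{-1/2}$, which gives the matching upper bound. Each variable in the theorem thus equals $D_{N+k}(1+o_P(1))$, and joint convergence follows from \eqref{walk}.
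\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:window}]
The uniform statements follow from \eqref{walk}, \eqref{result} and the regular variation of $R$. For deterministic $n$, we have $n-\delta_\infty p=\delta_\infty n\eps_n$. So Lemma~\ref{lm:clt} gives
$$\frac{n-N}{\delta_\infty^2p}=(1+o(1))\Big(\eps_n+\frac{s_*\mathcal Z_p}{\sqrt n}\Big),\qquad\mathcal Z_p\Rightarrow N(0,1).$$
If $\sqrt n\,\eps_n\to\infty$, then $\hat\sigma_n/R(\eps_n)\to1$ in probability, and Theorem~\ref{th:system} applies. If $\sqrt n\,\eps_n\to x$, use $R(z/\sqrt n)\sim\mu\sqrt n\log\log n/(z\log n)$, which holds locally uniformly in $z>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lrt}]
Let $n=N+k$, so that $\log(1/\eps)\sim\log p$. The first claim follows from \eqref{result} and \eqref{scales}.

By rotation invariance in $w^\perp$, we may replace the tested subspace by the span of $j$ auxiliary rows. These add to $D_n$ an independent $\chi_j^2$ variable. Thus $x_0=-\log(1+\chi_j^2/D_n)$, which is tight. The quantities $\bar L$ and $\Theta$ are the same with and without auxiliary rows, so
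$$\frac{\Dev_n^0}{\Dev_n}=1+\frac\Theta{\bar L}\Big(\log\big(1+\chi_j^2/D_n\big)+o_P(1)\Big).$$
Since $\bar L/\Theta\sim2\log p$ by \eqref{scales}, the result follows from \eqref{walk}.
\end{proof}

\end{document}
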